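\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\PT}{\ensuremath{\mathrm{P}}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\Set}{\mathrm{Set}}
\newcommand{\Toggle}{\mathrm{Toggle}}
\newcommand{\code}{\mathrm{code}}

\title{Binary polytree planning is NP-complete with\\ inverse-Ackermann many prevail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that plan existence for domains with $N$ binary variables and a polytree causal graph is \NP-complete even if each operator has at most $2\alpha(N)+18$ prevail conditions, where $\alpha$ is the inverse Ackermann function. Unless $\PT=\NP$, only the additive constant can be improved: for some constant $C$, such domains are solvable in polynomial time if each operator has at most $2\alpha(N)-C$ prevail conditions.
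\end{abstract}

\section{Introduction}

Propositional planning is PSPACE-complete \cite{Bylander}, and much work has gone into finding the restrictions that make it tractable. Many of them concern the \emph{causal graph}, which records the variables that must be consulted in order to change another one. Domains with binary variables and a polytree causal graph lie at the border of tractability. Brafman and Domshlak \cite{BD} solve them in polynomial time when the indegree is bounded, and the same can be done when the depth is bounded \cite{BJO}. With no further restriction, Gim\'enez \cite{G} proved that plan existence is \NP-complete (see also \cite{GJ08}).

The reduction of \cite{G} has an operator with one prevail condition per clause of the formula, and that paper leaves open whether large operators can be avoided. Call a domain \emph{$k$-dependent} if each operator has at most $k$ prevail conditions. Polynomial-time algorithms for $k$-dependent binary polytree domains were found by Katz and Domshlak for $k=1$ \cite{KD}, and by Gim\'enez and Jonsson for $k\leq 3$ \cite{GJ09k} and later for every fixed $k$ \cite{GJ12}. Hence, unless $\PT=\NP$, hardness requires $k$ to grow with the number $N$ of variables. To our knowledge, the rate of growth that it requires was not known.

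Here we determine this rate up to an additive constant. Binary polytree planning is \NP-complete for $k=2\alpha(N)+18$, even if only one vertex of the causal graph has degree above two. In the other direction, we solve $k$-dependent binary polytree domains $P$ in time $\Ack(\lfloor k/2\rfloor+c)\,|P|^{c}$, where $\Ack$ is the Ackermann function and $c$ is an absolute constant. This is polynomial for $k\leq 2\alpha(N)-2c-2$.

Thus we strengthen both the hardness theorem of \cite{G} and the tractability theorem of \cite{GJ12}. It also follows that the problem is fixed-parameter tractable in $k$ but, unless $\PT=\NP$, not with a primitive recursive dependence on $k$.

\section{Definitions}\label{sec:def}

A planning domain $P=(\mathcal V,\mathcal O,I,G)$ consists of variables, operators, a total initial state and a partial goal state. We write $N=|\mathcal V|$, and $|P|$ for the size of $P$. All variables take values in $\{0,1\}$, and by renaming values we assume that $I$ is identically $0$.

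A \emph{literal} is a condition $x=0$ or $x=1$, and a \emph{term} is a set of literals on distinct variables. An \emph{operator} $\langle p,v\leftarrow\varepsilon\rangle$ has a term $p$ of \emph{prevail conditions}, which does not mention $v$. It applies when $p$ holds and $v=1-\varepsilon$, and it sets $v$ to $\varepsilon$. In set notation an operator stands for its term. We write $p|X$ for the set of literals of $p$ on variables of $X$, and $\chi(p,q)$ for the set of variables on which the terms $p$ and $q$ have opposite literals. A \emph{valid plan} is a sequence of operators that can be applied from $I$ and ends in a state satisfying $G$.

The \emph{causal graph} has an edge $x\to v$ when an operator that changes $v$ has a prevail condition on $x$. It is a \emph{polytree} if forgetting the directions leaves a forest, without parallel edges.

A \emph{word} for $v$ is a sequence $w=o_1\cdots o_T$ of operators that set $v$ alternately to $1$ and to $0$, starting with $1$. Its \emph{$x$-list} consists of $0$ followed by the values that these operators require of $x$, skipping the operators that do not mention $x$. Let $\varphi_x(w)\leq T$ be the number of changes of value along this list. Deleting or repeating entries of a list never increases its number of changes. Hence $\varphi_x(w)$ is the least number of changes in a sequence $0=\xi_0,\xi_1,\ldots,\xi_T$ where each $\xi_i$ meets the condition of $o_i$ on $x$, if there is one. The minimum is attained by the \emph{lazy} values, which change only when forced to.

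Finally, for $n\geq1$ let $F_0(n)=n+1$ and $F_{h+1}(n)=F_h^{(n)}(n)$, where the exponent denotes iteration. Define
\[
\Ack(h)=F_h(2),\qquad \alpha(N)=\min\{h:\Ack(h)\geq N\}.
\]
We use the following standard facts. The value $F_h(n)$ exceeds $n$, is increasing in $n$ and is nondecreasing in $h$. We have $F_2(n)=n2^n$ and $\Ack(h+1)=F_h(\Ack(h))$, so that $\Ack(h+1)\geq 2^{\Ack(h)}$ for $h\geq2$. The function $\Ack$ eventually exceeds every primitive recursive function.

\section{Main result}\label{sec:main}

We first reduce planning to a question about the words of a single variable. Then we give the reduction (Proposition~\ref{prop:reduction}) and the algorithm (Propositions~\ref{prop:short} and~\ref{prop:algorithm}), and we collect them in Theorem~\ref{thm:main}.

The first lemma says that on a polytree only the number of changes of each variable matters. This idea underlies \cite{BD,GJ09k}; we prove the form that we need. A \emph{certificate} for $P$ gives every variable $v$ a word $w_v$, of length $\tau(v)$, such that $\tau(v)\equiv G(v)\pmod 2$ whenever $G(v)$ is defined, and $\varphi_x(w_v)\leq\tau(x)$ for every edge $x\to v$.

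\begin{lemma}\label{lemma:cert}
A binary polytree domain has a valid plan if and only if it has a certificate. In that case it has a certificate with $\tau(v)\leq N$ for all $v$. A certificate can be turned into a valid plan in polynomial time.
\end{lemma}

\begin{proof}
Restricting a valid plan to each variable gives a certificate. Conversely, take a certificate. For each edge $x\to v$, the inequality $\varphi_x(w_v)\leq\tau(x)$ lets us interleave $w_x$ and $w_v$ so that all conditions of $w_v$ on $x$ are met. Since the graph is a forest, we can list the variables so that each is adjacent to at most one earlier variable. Inserting the words in this order, we obtain one sequence that respects all these interleavings. It is a valid plan.

To bound the lengths, visit the variables in reverse topological order and replace each word by its shortest prefix that still gives a certificate. Now $\tau(v)$ exceeds the largest length at a successor of $v$ (taken as $0$ if there is none) by at most one. Thus $\tau(v)\leq N$.
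\end{proof}

In the \emph{word problem} we are given operators for a variable $v$, a \emph{budget} $B(x)\geq0$ for each variable $x$ in their prevail conditions, and a length $T$. Numbers are written in unary. A \emph{solution} is a word $w$ of length $T$ with $\varphi_x(w)\leq B(x)$ for all $x$. Budgets and length can be imposed with the gadgets of Figure~\ref{fig:reduction}. The path leaving $v$ comes from \cite{G}, and the paths entering it from \cite{GJ09c}.

\begin{figure}[htbp]
\[
\begin{array}{rcl}
x^{(0)}\to x^{(1)}\to\cdots\to x & \searrow & \\
y^{(0)}\to y^{(1)}\to\cdots\to y & \rightarrow & v=v_1\to v_2\to\cdots\to v_T\\
z^{(0)}\to z^{(1)}\to\cdots\to z & \nearrow &
\end{array}
\]
\caption{Causal graph for a word problem with conditions on $x,y,z$.}
\label{fig:reduction}
\end{figure}

\begin{lemma}\label{lemma:gadget}
The word problem with $T\geq1$ reduces in polynomial time to plan existence for binary polytree domains in which only $v$ may have degree above two. The operators added by the reduction have one prevail condition each.
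\end{lemma}

\begin{proof}
For each $x$ take variables $x^{(0)},\ldots,x^{(B(x))}=x$. The first has no operators. For $i\geq1$ add $\langle\{x^{(i-1)}=1-\varepsilon\},x^{(i)}\leftarrow\varepsilon\rangle$ for $\varepsilon=0,1$. On this path the conditions for a certificate read $\tau(x^{(0)})=0$ and $\tau(x^{(i)})\leq\tau(x^{(i-1)})+1$. They force $\tau(x)\leq B(x)$, and they hold for $\tau(x^{(i)})=i$.

Take also variables $v=v_1,\ldots,v_T$ with goals $G(v_i)=(T-i+1)\bmod2$. For $i\geq2$ add $\langle\{v_{i-1}=\varepsilon\},v_i\leftarrow\varepsilon\rangle$ for $\varepsilon=0,1$. The conditions are now $\tau(v_{i-1})\geq\tau(v_i)$, which parity makes strict, with $\tau(v_T)$ odd. They force $\tau(v)\geq T$, and they hold for $\tau(v_i)=T-i+1$.

So a solution extends to a certificate, and in any certificate the first $T$ operators of $w_v$ form a solution. Lemma~\ref{lemma:cert} finishes the proof.
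\end{proof}

\subsection*{The reduction}

The idea is as follows. Suppose that a group of variables is known to contain at most one $1$ at any time. Then it acts as a many-valued \emph{register}, which an operator can read with a single prevail condition. We cannot afford to check this property, so we enforce it by budgets that leave no slack. (Exact counts are also used in \cite{GJ09c}, to stop a chain from losing part of a message.) Whenever a variable changes, an existing register will select one of several new variables that must change with it. If the budgets of the new variables add up to that of the old one, they can never change at any other time. In this way small registers validate larger ones. Each level of selection costs two prevail conditions, and the next lemma shows that very few levels suffice.

\begin{lemma}\label{lemma:tree}
For $L\geq6$ we can build, in time polynomial in $L$, a tree on $\{6,\ldots,L\}$ with root $6$ and height at most $\alpha(L)$, in which every node $t$ has at most $t$ children, all larger than $t$.
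\end{lemma}

\begin{proof}
Let $h=\alpha(L)$. Create and number the nodes in depth-first order, starting from $6$, and give $t$ children to every node $t$ of depth less than $h$. Let $f_j(t)$ be the first unused number after completing a subtree of height $j$ with root $t$. Then $f_0(t)=t+1$ and $f_{j+1}(t)=f_j^{(t)}(t+1)$, so $f_j\geq F_j$ by induction. As $f_h(6)>\Ack(h)\geq L$, node $L$ is created at some point, and there we stop.
\end{proof}

\begin{prop}\label{prop:reduction}
{\sc 3-Sat} reduces in polynomial time to plan existence for binary polytree domains that are $(2\alpha(N)+18)$-dependent and have only one vertex of degree above two.
\end{prop}

\begin{proof}
Let $\Phi$ be a 3-CNF formula. By repeating clauses, assume that its clauses are $C_0,\ldots,C_{2^L-1}$, where $L\geq6$ and $2^L=O(|\Phi|)$. Take the tree of Lemma~\ref{lemma:tree} and let $h=\alpha(L)$. We build an instance of the word problem for a variable $v$.

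\medskip\noindent\emph{Variables.}
There are \emph{registers} $R_4,\ldots,R_L$, and $R_t$ has a \emph{test} $[R_t=j]$ for each $0\leq j<2^t$. For $t=4,5$ the register consists of $t$ variables, and the test says that they spell $j$ in binary. For $t\geq6$ it consists of $2^t$ \emph{cells} $y_{t,j}$, and the test is the single literal $y_{t,j}=1$. There are also variables $u_t,r_t$ for $6\leq t\leq L$, variables $e,d_0,d_1$, and variables $z_\ell,z_{\bar\ell}$ for each pair of opposite literals $\ell,\bar\ell$ on a variable of $\Phi$.

We arrange some of these variables in a tree $\mathcal H$ with root $u_6$, which is not part of the causal graph. The children of $u_t$ are $r_t$ and the variables $u_{t'}$ with $t'$ a child of $t$. The children of $r_t$ are the cells of $R_t$. Since $2(t+1)\leq2^{t-2}$ for $t\geq6$, we can fix an injection $\code_t$ from the pairs $(x,\varepsilon)$, with $x$ a child of $u_t$ and $\varepsilon\in\{0,1\}$, into $\{0,\ldots,2^{t-2}-1\}$.

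The $13$ \emph{control bits} are $d_0,u_6,d_1,e$ and the variables of $R_4$ and $R_5$. An assignment is \emph{idle} if $(d_0,u_6,d_1)$ is $000$ or $111$, and \emph{working} if it is $100$ or $110$.

\medskip\noindent\emph{Operators.}
Every operator requires a full assignment $\theta$ of the control bits, and sets $v$ to their sum modulo $2$. We write $\oplus$ for addition modulo $2$.
\begin{enumerate}
\item[(1)] For each idle $\theta$ there is an operator that requires just $\theta$.
\item[(2)] Choose a working $\theta$, a cell $y_{t,j}$, and an assignment $\eta$ of the path from $u_6$ to $y_{t,j}$ in $\mathcal H$, with $\eta(u_6)=\theta(u_6)$ and $\eta(y_{t,j})=\eta(r_t)$. If $t=L$, choose also a literal $\ell$ of $C_j$. The corresponding operator requires $\theta$, $\eta$ and the following.
\begin{itemize}
\item For each $u_p$ on the path, followed on it by $x$, the \emph{guard of $u_p$}:
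\[
[R_{p-2}=\code_p(x,\eta(u_p)\oplus\eta(x))].
\]
\item The \emph{guard of $r_t$}: $[R_{t-1}=\lfloor j/2\rfloor]$ and $e=j\bmod2$.
\item If $t=L$, the conditions $z_\ell=1$ and $z_{\bar\ell}=0$.
\end{itemize}
We omit the operator if a guard contradicts $\theta$.
\end{enumerate}
The registers tested in (2) are distinct and have index below $t$, so there are no other contradictions. Observe that the guard of a variable $x$ determines both the next variable $x'$ of the path and the value of $x\oplus x'$.

Apart from the control bits, an operator mentions at most $h$ variables $u_p$, at most one cell for the guard of each of them, the variables $r_t$ and $y_{t,j}$, one cell for the guard of $r_t$, and two $z$-variables. It therefore has at most $2h+18$ prevail conditions. There are $O(2^{L+h})$ operators, and $h\leq L$.

\medskip\noindent\emph{Budgets.}
We read the budgets off a \emph{reference run}. This is a sequence of assignments to the control bits and the variables of $\mathcal H$. It starts from zero and executes $\Set(L,j)$ for $j=0,\ldots,2^L-1$, using the procedures below, which begin and end in idle assignments.

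For $t=4,5$, $\Set(t,j)$ writes $j$ in $R_t$, one bit per step. For $t\geq6$, it first calls $\Toggle(t,j')$ if some cell $y_{t,j'}$ is $1$, and then calls $\Toggle(t,j)$. The procedure $\Toggle(t,j)$ does the following.
\begin{enumerate}
\item[(i)] Call $\Set(t-1,\lfloor j/2\rfloor)$.
\item[(ii)] For each $u_p$ on the path to $y_{t,j}$, by decreasing $p$, call $\Set(p-2,\code_p(x,u_p\oplus x))$. Here $x$ follows $u_p$ on the path, and $u_p\oplus x$ is evaluated at the time of the call.
\item[(iii)] If $e\neq j\bmod2$, flip $e$.
\item[(iv)] Flip $d_0$ or $d_1$ to reach a working assignment. Flip all variables of the path in a single step. Flip $d_0$ or $d_1$ to reach an idle assignment.
\end{enumerate}
A call $\Set(s,\cdot)$ changes no $R_p$, $u_p$ or $r_p$ with $p>s$. The calls in (i) and (ii) have strictly decreasing indices, so all guards hold on reaching (iv), and flipping the whole path preserves them. The run also maintains $\sum_jy_{t,j}=r_t$, and the toggled cell equals $r_t$ before and after its flip. Thus every assignment of the run meets the prevail conditions of some operator, leaving aside the $z$-variables.

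Let $\lambda_t$ be the largest number of steps of a call $\Set(t,\cdot)$, and $\Lambda_t=4+\sum_{s=4}^t\lambda_s$. Then $\Lambda_5\leq13$ and $\lambda_t\leq2\Lambda_{t-1}$ for $t\geq6$, whence $\Lambda_t\leq3^t$. The number $T$ of steps of the run is thus at most $6^L$, which is polynomial in $|\Phi|$.

We ask for a word of length $T$. The $z$-variables get budget $1$. For any other $x$, let $B(x)$ be its number of changes in the run. Each step changes exactly one control bit, and inside $\mathcal H$ it changes either nothing or one path from the root to a leaf. Hence, for all inner nodes $x$ of $\mathcal H$ and all $j$,
\begin{equation}\label{eq:budgets}
\sum_{x'\text{ control bit}}B(x')=T,\qquad
\sum_{x'\text{ child of }x}B(x')=B(x),\qquad B(y_{L,j})\geq1.
\end{equation}

\medskip\noindent\emph{From an assignment to a word.}
Fix a truth assignment that satisfies $\Phi$. For each assignment of the run after the first, pick an operator as above, always choosing a true literal $\ell$. The parity of the control bits alternates, so this is a word of length $T$. Each $z$-variable is only ever required to have one value, and the run witnesses the remaining budgets. So the word is a solution.

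\medskip\noindent\emph{From a word to an assignment.}
Let $o_1\cdots o_T$ be a solution, and let $S_0,\ldots,S_T$ be the assignments given by its lazy values. Let $o_0$ be the operator of type (1) with $\theta=0$. Then $S_i$ meets the prevail conditions of $o_i$ for all $i\geq0$. \emph{Step $i$} leads from $S_{i-1}$ to $S_i$, and each $x$ changes in at most $B(x)$ steps.

Every step changes the parity of the control bits. By (\ref{eq:budgets}), every step changes exactly one of them, and each of them exhausts its budget. Call a variable $x$ of $\mathcal H$ \emph{tight} if it changes in exactly $B(x)$ steps and, in each such step $i$, the bit $u_6$ changes and both $o_{i-1}$ and $o_i$ are of type (2) with $x$ on their paths. The root $u_6$ is tight, because flipping only $u_6$ in an idle assignment gives one that is neither idle nor working. Call a register \emph{sound} if no $S_i$ satisfies two of its tests and all its cells, if it has any, are tight. Clearly $R_4$ and $R_5$ are sound.

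\smallskip
\emph{Claim. Let $x\in\{u_t,r_t\}$ be tight, and let all registers of index below $t$ be sound. Then the children of $x$ are tight. Exactly one of them changes in each step that changes $x$, and none changes in any other step.}
\smallskip

Consider a step $i$ that changes $x$. It changes $u_6$, so it changes no other control bit. It changes no cell of index below $t$, because these cells are tight and lie on no path through $x$. Therefore the guard of $x$ in $o_{i-1}$ still holds in $S_i$, and by soundness it equals the guard of $x$ in $o_i$. So both paths continue to the same child $x'$, and $x\oplus x'$ has the same value in $S_{i-1}$ and $S_i$. Hence $x'$ changes in step $i$. We have found $B(x)$ changes of children of $x$, which by (\ref{eq:budgets}) is their total budget. Thus they have no other changes and all their budgets are exhausted. The claim follows.

We now show by induction on $t\geq6$ that the children of $u_t$ are tight and $R_t$ is sound. The variable $u_t$ is tight, being the root or a child of some $u_p$ with $p<t$. Apply the claim to $u_t$ and then to $r_t$. All their children are tight, and cells of $R_t$ change only together with $r_t$, exactly one each time. This cell moves in the same direction as $r_t$, since it lies on the paths of both operators. So $\sum_jy_{t,j}=r_t\leq1$ in every $S_i$, and $R_t$ is sound.

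In particular, each $y_{L,j}$ is tight and has positive budget, so it lies on the path of some $o_i$. Hence every clause has a literal $\ell$ such that $z_\ell=1$ and $z_{\bar\ell}=0$ in some $S_i$. The $z$-variables never return to $0$, so this cannot happen for two opposite literals. Making all these literals true satisfies $\Phi$.

\medskip
It remains to apply Lemma~\ref{lemma:gadget}. The resulting domain has $N\geq L$ variables, so $h\leq\alpha(N)$.
\end{proof}

\subsection*{The algorithm}

Fix $k\geq1$ and a set of operators for $v$ with at most $k$ prevail conditions each. We show that any word can be replaced by a short one in which some adjacent pairs are repeated many times.

A \emph{scheme} consists of a word $o_1\cdots o_m$, its \emph{skeleton}, and integer \emph{multiplicities} $\mu_1,\ldots,\mu_{m-1}\geq0$. Its \emph{expansion} is the word $w$ obtained by replacing each $o_l$ with $l<m$ by $o_l(o_{l+1}o_l)^{\mu_l}$. With $\chi_l=\chi(o_l,o_{l+1})$ we have
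\begin{equation}\label{eq:scheme}
|w|=m+2\sum_l\mu_l,\qquad
\varphi_x(w)=\varphi_x(o_1\cdots o_m)+2\sum_{l:\,x\in\chi_l}\mu_l,
\end{equation}
because for $x\notin\chi_l$ the repetition only repeats entries of the $x$-list. A scheme is \emph{minimal} if no scheme with a shorter skeleton has an expansion $w'$ with $|w'|=|w|$ and $\varphi_x(w')\leq\varphi_x(w)$ for all $x$. Every word is the expansion of a scheme with zero multiplicities. So if a word problem has a solution, it has one that is the expansion of a minimal scheme.

To bound minimal schemes we describe a stretch of the skeleton by a few patterns. Either the stretch can be compressed, or one pattern can be replaced by more detailed ones.

Fix a scheme. Its \emph{steps} are the indices $1\leq l<m$. Of $o_l$ and $o_{l+1}$, let $a_l$ be the operator that sets $v$ to $1$ and $b_l$ the other one. A \emph{window} is a nonempty interval of steps. A \emph{pattern} is a pair $\kappa=(p,q)$ of terms of size at most $k$, and $\chi(\kappa)$ means $\chi(p,q)$. A \emph{labelling} of a window $W$ consists of a finite family $K$ of patterns and, for each $l\in W$, a label $\kappa(l)=(p,q)\in K$ with $p\subseteq a_l$ and $q\subseteq b_l$. Thus $\chi(\kappa(l))\subseteq\chi_l$. The family may have unused members, and repeated members are treated as distinct. Given a labelling, put
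\begin{align*}
X&=\textstyle\bigcup_{\kappa\in K}\chi(\kappa),\qquad
g=(|K|+1)2^{|X|+|K|}+2|K|+1,\\
Y&=\{x\in X:\ x\notin\chi_l\setminus\chi(\kappa(l))\text{ for all }l\in W\}.
\end{align*}

The \emph{signature} of a step $l$ is $(\kappa(l),a_l|X,b_l|X)$. The \emph{type} of a pair of steps $(i,j)$ records their two signatures and whether $\chi(a_i,b_j)\subseteq X$. The \emph{profile} of a subwindow of $W$ is the set of types of its pairs, including those with $i=j$. We call $W$ \emph{homogeneous} if it splits into consecutive windows $W_1,\ldots,W_g$ that all have the same profile as $W$.

Finally, $\kappa\in K$ is \emph{served} if there are steps $i,j,l\in W$ labelled $\kappa$, not necessarily distinct, with
\begin{equation}\label{eq:served}
\chi(a_i,b_j)=\chi(\kappa),\qquad a_i|Y\subseteq a_l,\qquad b_j|Y\subseteq b_l.
\end{equation}
We call $l$ a \emph{host} of $\kappa$. Condition (\ref{eq:served}) depends only on the type of $(i,j)$ and the signature of $l$.

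\begin{lemma}\label{lemma:compress}
If $W$ is homogeneous and all labels used in $W$ are served, then the scheme is not minimal.
\end{lemma}

\begin{proof}
Let $W=\{s,\ldots,t-1\}$. Choose a host for each used label. By homogeneity we may choose it outside $W_1$, and every $W_h$ contains a pair $(i,j)$ that satisfies (\ref{eq:served}) with it.

For $s\leq l\leq t$, let $\sigma_l$ give the lazy values of $X$ at position $l$ of the skeleton. Let $\gamma_l$ consist of $\sigma_l$ and, for each $\kappa\in K$, the parity of the number of steps labelled $\kappa$ among $s,\ldots,l-1$. These parities determine the value to which $o_l$ sets $v$. Regard step $l$ as an edge from $\gamma_l$ to $\gamma_{l+1}$, so that $W$ is a walk on at most $2^{|X|+|K|}$ vertices. Mark step $s$ and the hosts, and delete closed subwalks without marked steps for as long as possible. The \emph{kept} steps form a walk from $\gamma_s$ to $\gamma_t$. Their number $r$ is at most $(|K|+1)2^{|X|+|K|}$, so
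\[
r+2|K|<g\leq|W|.
\]
For a used label $\kappa$, let
\[
E_\kappa=\#\{\text{deleted steps labelled }\kappa\}+2\sum_{l\in W:\,\kappa(l)=\kappa}\mu_l .
\]
A closed subwalk has an even number of steps of each label, so $E_\kappa$ is even. Also $E_\kappa\geq2$, since $\kappa$ labels at least $g\geq r+2$ steps.

We replace $o_s,\ldots,o_{t-1}$ by $r$ blocks, one for each kept step. The first block is $o_s$. Let $l$ be the $h$-th kept step, with $h>1$.
\begin{itemize}
\item If $l$ is not a host, take a step of $W_h$ with the signature of $l$. The block is the operator of that step with the same effect as $o_l$.
\item If $l$ is the host of $\kappa$, take $i,j\in W_h$ satisfying (\ref{eq:served}). Write $\{a_i,b_j\}=\{o',o''\}$, where $o'$ has the same effect as $o_l$. The block is $o'o''o'$, with multiplicity $(E_\kappa-2)/2$ on its first step.
\end{itemize}
All other new steps get multiplicity $0$, and the steps outside $W$ are untouched. The effects alternate because the kept steps form a walk. The new skeleton is shorter, as the blocks have at most $r+2|K|$ operators. The length of the expansion is unchanged, as $r+\sum_\kappa E_\kappa=|W|+2\sum_{l\in W}\mu_l$. We must check that no $\varphi_x$ increases.

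Suppose that $x\notin X$. The operators in a block do not conflict on $x$. So the new multiplicities contribute nothing in (\ref{eq:scheme}), and the $h$-th block requires at most one value of $x$, which is also required by an operator of a step in $W_h$. The $x$-list of the new skeleton thus arises from the old one by deleting and repeating entries, and $\varphi_x$ does not increase.

Now let $x\in X$. Let $\delta_l=1$ if $\sigma_l(x)\neq\sigma_{l+1}(x)$, and $\delta_l=0$ otherwise. Put
\[
Q=\sum_{l\in W}\delta_l+2\sum_{l\in W:\,x\in\chi_l}\mu_l,
\qquad E=\sum_{\kappa\text{ used}:\,x\in\chi(\kappa)}E_\kappa .
\]
Here $Q$ is the old contribution of $W$ to $\varphi_x$. Since $\chi(\kappa(l))\subseteq\chi_l$, and $x\in\chi_l$ implies $\delta_l=1$, we have
\begin{equation}\label{eq:slack}
Q-E\geq\sum_{l\text{ kept}}\delta_l,\qquad
Q-E\geq\#\{l\in W:x\in\chi_l\setminus\chi(\kappa(l))\}.
\end{equation}
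Keep the old lazy values of $x$ up to $o_s$ and from $o_t$ on. It suffices to choose values in between that meet the prevail conditions and, together with the new multiplicities, contribute at most $Q$.

If $x\notin Y$, any such values give at most $r+2|K|<g$ changes, and the multiplicities add at most $E$. Some step of $W$ has $x\in\chi_l\setminus\chi(\kappa(l))$. This is a property of its signature, so every $W_h$ has such a step. By (\ref{eq:slack}) we get $g+E\leq Q$, as needed.

If $x\in Y$, give the value $\sigma_l(x)$ to the first operator in the block of $l$. This is allowed, because its literals on $Y$ are among those of $o_l$. The operator after the block then has value $\sigma_{l+1}(x)$, because the kept steps form a walk. It remains to treat the block $o'o''o'$ of the host $l$ of a label $\kappa$, where $o'|Y\subseteq o_l$ and $o''|Y\subseteq o_{l+1}$.
\begin{itemize}
\item If $x\in\chi(\kappa)$, use $\sigma_l(x),\sigma_{l+1}(x),\sigma_l(x)$. Counting the step that leaves it and its multiplicity, the block contributes $\delta_l+E_\kappa$.
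\item If $x\notin\chi(\kappa)$, then $x\notin\chi_l$ by the definition of $Y$. So the lazy value $\sigma_{l+1}(x)$ also meets the condition of $o_l$. Use $\sigma_l(x),\sigma_{l+1}(x),\sigma_{l+1}(x)$. The block contributes $\delta_l$.
\end{itemize}
The total is $\sum_{l\text{ kept}}\delta_l+E$, which is at most $Q$ by (\ref{eq:slack}).
\end{proof}

The next lemma is the source of the factor $2$ in our threshold: all but $8k$ of the new patterns gain two literals on each side.

\begin{lemma}\label{lemma:refine}
Let $\kappa=(p,q)$ be used in $W$ but not served. The steps labelled $\kappa$ can be relabelled using at most $8k$ \emph{light} patterns $(p',q')$, with $p\subseteq p'$, $q\subseteq q'$ and $|p'|+|q'|=|p|+|q|+1$, and at most $k^29^{|X|}$ \emph{heavy} patterns $(p',q')$, with $|p'|=|p|+2$ and $|q'|=|q|+2$.
\end{lemma}

\begin{proof}
We only consider steps of $W$ labelled $\kappa$. The literals of $a_l\setminus p$ and $b_l\setminus q$ are the \emph{extra} literals of $l$. Let $V$ be the set of variables of $p$ and $q$. If every step has an extra literal on $V$, let $V'=V$. Otherwise fix a step $i_0$ with no such literal, and let $V'\supseteq V$ be the set of variables of $a_{i_0}$ and $b_{i_0}$. In both cases $|V'|\leq2k$. A step with an extra literal on $V'$ is relabelled by adding this literal to the corresponding side of $\kappa$. This takes at most $8k$ light patterns.

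Let $J$ be the set of remaining steps. We may assume that it is nonempty, so that $i_0$ exists. Steps of $J\cup\{i_0\}$ have no extra literals on $V$. Hence, for $i,j\in J\cup\{i_0\}$, any variable of $\chi(a_i,b_j)\setminus\chi(\kappa)$ lies outside $V$, and both literals on it are extra.

Let $j\in J$. As $j$ has no extra literal on $V'$, it follows that
\[
\chi(a_{i_0},b_j)=\chi(a_j,b_{i_0})=\chi(\kappa).
\]
Since (\ref{eq:served}) fails with host $i_0$, we get $b_j|Y\not\subseteq b_{i_0}$ and $a_j|Y\not\subseteq a_{i_0}$. So each of $a_j$ and $b_j$ has an extra literal on $Y$. As $Y\subseteq X$, we can choose these two literals depending only on the signature of $j$.

Fix a representative in $J$ for each of the at most $9^{|X|}$ signatures that occur in $J$, and let $i$ represent $j$. We have $b_j|Y=b_i|Y$, and (\ref{eq:served}) fails with host $i$. So there is a variable $x\in\chi(a_i,b_j)\setminus\chi(\kappa)$. If $x$ were in $Y$, it would belong to $\chi_i\setminus\chi(\kappa)$, against the definition of $Y$. Thus $b_j$ has an extra literal outside $Y$ that is opposite to one of the at most $k$ literals of $a_i$. Symmetrically, $a_j$ has an extra literal outside $Y$ that is opposite to a literal of $b_i$. Relabel $j$ by adding to $\kappa$ the four literals found. This takes at most $k^2$ heavy patterns per signature.
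\end{proof}

\begin{prop}\label{prop:short}
Let $n_0=(8k+1)^{2k}+1$, $Z=F_{\lfloor k/2\rfloor+4}(n_0)$ and $M(k)=Z^Z$. The skeleton of a minimal scheme has length at most $M(k)$.
\end{prop}

\begin{proof}
Suppose that a minimal scheme has at least $Z^Z$ steps. Start with the window of all steps, labelled by the single pattern $(\emptyset,\emptyset)$, to which we give \emph{rank} $0$. In each \emph{round} we first pass to a homogeneous subwindow. By Lemma~\ref{lemma:compress}, some label $\kappa$ used there is not served. We replace $\kappa$ in $K$ by the patterns that Lemma~\ref{lemma:refine} assigns to its steps. Light patterns inherit the rank of $\kappa$, and heavy ones get the next rank. A pattern $(p,q)$ of rank $\rho$ has $2\rho\leq|p|\leq k$, so ranks are at most $\lfloor k/2\rfloor$.

Give $(p,q)$ the \emph{weight} $(8k+1)^{2k-|p|-|q|}$, a positive integer below $n_0$. Let $\omega^i$ be the vector of the total weights of the ranks $0,\ldots,\lfloor k/2\rfloor$ after $i$ rounds. The light patterns together weigh less than the pattern they replace. So $\omega^0,\omega^1,\ldots$ is strictly decreasing in lexicographic order.

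We estimate the effect of one round when the total weight is below some $n\geq n_0\geq82$. Then $|K|<n$, $|X|\leq n^2$ and $g\leq2^{2n^2}$, and there are at most $D=2n^281^{n^2}$ types. Hence
\[
g^D\leq2^{2^{2^n}}\leq F_3(n).
\]
Suppose that the window has length at least $\lambda F_3(n)$ for an integer $\lambda\geq1$. Take a subwindow of length $\lambda g^D$ and cut it into $g$ equal parts. If some part has a smaller profile, move to it and repeat. Profiles are nonempty, so after fewer than $D$ moves we have a homogeneous window, of length at least $\lambda$. The round can then be completed, and the new total weight is below $n+nk^29^{n^2}\leq F_3(n)$.

Put $n_{i+1}=F_3(n_i)$, so that the entries of $\omega^i$ are below $n_i$. We now use a standard bound on controlled descending sequences (cf.\ \cite{FFSS}): if $\omega^i,\ldots,\omega^j$ agree outside their last $d$ coordinates, then
\[
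n_{j+1}\leq F_{3+d}(n_i).
\]
For $d=0$ we have $i=j$, and this is clear. For $d+1$, the first of the last $d+1$ coordinates is nonincreasing and starts below $n_i$. It splits the sequence into at most $n_i$ segments on which it is constant. Applying the bound for $d$ to each segment gives $n_{j+1}\leq F_{3+d}^{(n_i)}(n_i)=F_{4+d}(n_i)$.

Taking $d=\lfloor k/2\rfloor+1$, we see that $i<n_{i+1}\leq Z$ whenever $i$ rounds have been completed. By induction, after $i$ rounds we can have a window of length at least $Z^{Z-i}$, and then one more round is possible with $\lambda=Z^{Z-i-1}$. So the rounds never stop, which contradicts $i<Z$.
\end{proof}

We need two classical tools. A \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one set, the core; what remains of each member is its \emph{petal}. Any family of more than $s!(r-1)^s$ distinct sets of size $s$ contains a sunflower with $r$ members \cite{ER}, and one can be found in polynomial time. Using this to discard sets is a standard kernelization technique \cite{Cygan}. Second, an integer linear program with $m$ unknowns can be solved in time $m^{O(m)}$ times a polynomial in its size \cite{Kannan}.

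\begin{prop}\label{prop:algorithm}
There is an integer constant $c$ such that, given a $k$-dependent binary polytree domain $P$, we can find a valid plan or report that none exists in time $\Ack(\lfloor k/2\rfloor+c)\,|P|^c$.
\end{prop}

\begin{proof}
We may assume $k\geq1$. Let $M=M(k)$. We first solve the word problem. Remove duplicate operators, and those that require $x=1$ for some $x$ with $B(x)=0$. While $2kM+2$ operators with the same effect form a sunflower supplied by the result above, remove one of them, say $o$.

This preserves solvability. By Proposition~\ref{prop:short}, a solvable instance has a solution $w$ with at most $M$ distinct operators, which mention at most $kM$ variables. Petals are disjoint sets of literals, so at most $2kM$ of them mention one of these variables. Choose a member $o'\neq o$ whose petal does not, and replace $o$ by $o'$ throughout $w$. The list of a variable outside this petal can only lose entries. A variable $x$ of the petal is required to have just one value, so it needs at most one change, and none if $B(x)=0$. Thus the new word is a solution.

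At most $2(k+1)!\,(2kM+1)^k$ operators remain. We try all skeletons of length at most $M$ over them. For each skeleton, (\ref{eq:scheme}) expresses the length and the budgets as an integer linear program in the multiplicities. By Proposition~\ref{prop:short} we find a solution if there is one.

Now process the variables of $P$ in topological order. Let $\tau^*(v)$ be the largest $T\leq N$, of the parity required by $G(v)$ if this is defined, for which the word problem for $v$ with budgets $\tau^*(x)$ has a solution. Reject if there is no such $T$. If we never reject, the words found form a certificate, and Lemma~\ref{lemma:cert} gives a plan. Conversely, a solvable domain has a certificate with $\tau\leq N$. Then $\tau^*(v)$ is defined and at least $\tau(v)$, by induction along the order, so we do not reject.

We solve $O(N^2)$ word problems. As $k\leq M$, the total time, including the computation of $M$, is at most $2^{M^{O(1)}}|P|^{O(1)}$. To bound the first factor, write $h=\lfloor k/2\rfloor$ and recall that $\Ack(j+1)\geq2^{\Ack(j)}$ for $j\geq2$. Since $k\leq2\Ack(h)$, there is a constant $c_1\geq4$ with $n_0\leq\Ack(h+c_1)$. Then
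\[
Z\leq F_{h+c_1}(\Ack(h+c_1))=\Ack(h+c_1+1).
\]
A constant number of further exponentials gives $2^{M^{O(1)}}\leq\Ack(h+c)$.
\end{proof}

\begin{thm}\label{thm:main}
There is a constant $C$ such that the following holds for planning domains $P$ with $N$ binary variables and a polytree causal graph.
\begin{enumerate}
\item[(a)] Plan existence is \NP-complete for $(2\alpha(N)+18)$-dependent domains, even if only one vertex of the causal graph has degree above two.
\item[(b)] Plan existence and plan generation take polynomial time for $(2\alpha(N)-C)$-dependent domains.
\item[(c)] Let $f$ be primitive recursive. If one algorithm decides plan existence for all $k$ and all $k$-dependent domains in time $f(k)|P|^{O(1)}$, then $\PT=\NP$. If one does so in time $|P|^{f(k)}$, then $\NP\subseteq\mathrm{DTIME}(n^{O(\log n)})$.
\end{enumerate}
\end{thm}

\begin{proof}
Hardness in (a) is Proposition~\ref{prop:reduction}. Membership in \NP\ is known from \cite{BD}, and it also follows from Lemma~\ref{lemma:cert}.

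For (b), let $C=2c+2$, with $c$ as in Proposition~\ref{prop:algorithm}. If $k\leq2\alpha(N)-C$, then $\lfloor k/2\rfloor+c<\alpha(N)$. Hence $\Ack(\lfloor k/2\rfloor+c)<N$.

For (c), the function $h\mapsto2^{f(2h+20)}$ is primitive recursive, so it is below $\Ack(h)$ for large $h$. Taking $h=\alpha(N)-1$ gives $f(2\alpha(N)+18)<\log_2N$ for large $N$. On the domains of (a), the two algorithms therefore run in time $|P|^{O(1)}$ and $|P|^{O(\log|P|)}$, respectively.
\end{proof}

\section{Concluding remarks}

The hardness result also holds for total goal states. It suffices to add the goals $G(x^{(i)})=i\bmod2$ in Lemma~\ref{lemma:gadget}, since the certificate given there meets them.

The coefficient $2$ arises in similar ways in the two halves of the proof. In the reduction, each level of $\mathcal H$ costs an operator one condition to read a register and one on the variable that the register selects. In Lemma~\ref{lemma:refine}, each side of a heavy pattern gains one literal on a variable with no spare changes and one literal that creates a new conflict. We have not tried to optimize the constants $18$ and $C$. Since $\alpha$ grows so slowly, the threshold is an asymptotic statement, and the algorithm is not meant to be practical.

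Our algorithm finds valid plans, which need not be optimal. Lemma~\ref{lemma:compress} and the sunflower rule exchange operators without regard to their costs, and we do not know whether cost-optimal planning on binary polytrees has the same threshold.

\begin{thebibliography}{99}

\bibitem{BJO} C.~B\"ackstr\"om, P.~Jonsson and S.~Ordyniak. A refined understanding of cost-optimal planning with polytree causal graphs. In \emph{Proc.\ IJCAI}, 6126--6130, 2019.

\bibitem{BD} R.~Brafman and C.~Domshlak. Structure and complexity in planning with unary operators. \emph{J.\ Artif.\ Intell.\ Res.}, 18:315--349, 2003.

\bibitem{Bylander} T.~Bylander. The computational complexity of propositional STRIPS planning. \emph{Artificial Intelligence}, 69:165--204, 1994.

\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J.\ London Math.\ Soc.}, 35:85--90, 1960.

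\bibitem{FFSS} D.~Figueira, S.~Figueira, S.~Schmitz and Ph.~Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In \emph{Proc.\ LICS}, 269--278, 2011.

\bibitem{G} O.~Gim\'enez. Solving planning domains with polytree causal graphs is NP-complete. arXiv:cs/0610095, 2006.

\bibitem{GJ08} O.~Gim\'enez and A.~Jonsson. The complexity of planning problems with simple causal graphs. \emph{J.\ Artif.\ Intell.\ Res.}, 31:319--351, 2008.

\bibitem{GJ09c} O.~Gim\'enez and A.~Jonsson. Planning over chain causal graphs for variables with domains of size 5 is NP-hard. \emph{J.\ Artif.\ Intell.\ Res.}, 34:675--706, 2009.

\bibitem{GJ09k} O.~Gim\'enez and A.~Jonsson. The influence of $k$-dependence on the complexity of planning. In \emph{Proc.\ ICAPS}, 2009.

\bibitem{GJ12} O.~Gim\'enez and A.~Jonsson. The influence of $k$-dependence on the complexity of planning. \emph{Artificial Intelligence}, 177--179:25--45, 2012.

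\bibitem{Kannan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Math.\ Oper.\ Res.}, 12:415--440, 1987.

\bibitem{KD} M.~Katz and C.~Domshlak. New islands of tractability of cost-optimal planning. \emph{J.\ Artif.\ Intell.\ Res.}, 32:203--288, 2008.

\end{thebibliography}

\end{document}
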